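\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}

\title{The Worst-Case Generalization Gap of\\ Noisy Gradient Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient algorithms for learning and meta-learning are often analyzed by summing log-determinants of gradient covariances along the trajectory. We determine, up to universal constants, the largest expected generalization gap that these covariances permit. Let $\sL$ be the summed log-determinant and $\sD$ the summed effective dimension, both measured relative to the injected noise. For $N$ independent examples or tasks, and for every schedule of covariances, the answer is
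\[
\min\Big\{1,\ \sqrt{\sD/N}+\sqrt{\sL/(N\log(e+N/\sL))}\Big\}.
\]
This can be smaller than the mutual information bound $\sqrt{\sL/N}$ by an unbounded factor. We also determine the worst case for $n$ tasks with $m$ samples each, given the dimension and the between-task and within-task gradient variances. It contains a term that grows linearly with training time, through which within-task fluctuations cause overfitting to the tasks themselves. As a further consequence, exact answers to $k\le N^{0.99}$ adaptive counting queries produce an expected bias of $O(\sqrt{k/N})$, with no logarithmic factor.
\end{abstract}

\section{Introduction}

Meta-learning uses a collection of related tasks to learn a meta-parameter from which new tasks can be solved with little data \cite{baxter}. The most widely used methods, such as MAML \cite{finn} and Reptile \cite{nichol}, train this parameter by averaging update directions over tasks. They can overfit the $n$ observed tasks and also the $m$ samples observed within each. The meta-generalization gap measures the combined effect.

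Information-theoretic bounds \cite{russo,xu} give access to this gap when the updates are noisy. Each step is a Gaussian channel, whose capacity is controlled by a log-determinant of the gradient covariance \cite{pensia,dong}. Following Chen et al.\ \cite{chen}, Wen et al.\ \cite{wen} apply this reasoning to meta-learning and state bounds of the form $\sqrt{\sL/(nm)}$, where $\sL$ sums such log-determinants. Their analysis raises two questions. Is the log-determinant the right function of the covariance? And when do tasks and samples really multiply?

We answer both by finding the order of the worst-case gap itself. Table~\ref{tab} compares the results with earlier work. Our contributions are as follows.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Gradient statistic & Related work & Form of the bound & Worst-case order\\
\midrule
Variance & \cite{fs,negrea} & $\sqrt{\sum_t\tr\Gamma_t/N}$ & Tight for large noise\\
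Covariance & \cite{dong} & $\sqrt{\sL/N}$ & Not tight for small noise\\
Covariance, $n$ tasks & \cite{wen} & $\sqrt{\sL/(nm)}$ & Not valid in general\\
\midrule
Covariance & Thms.~\ref{thm:up}, \ref{thm:low} & $\Psi_N(\Gamma)$ in \eqref{eq:psi} & Tight for every spectrum\\
Between/within variance & Thm.~\ref{thm:meta} & Equation \eqref{eq:meta} & Tight for all parameters\\
\bottomrule
\end{tabular}
\caption{Generalization bounds for noisy iterative algorithms. Earlier bounds are shown schematically, since their definitions of the normalized covariance $\Gamma_t$ differ.}
\label{tab}
\end{table}

\begin{itemize}
\item We prove matching upper and lower bounds for every schedule of gradient covariances. The upper bound needs no convexity, smoothness or bounded gradients. It holds with either the population covariance or the expected training covariance.
\item We identify a plateau. Once the noise falls below the gradient fluctuations, reducing it by a further polynomial factor does not change the order of the worst-case gap, although the mutual information keeps growing.
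\item We determine the worst-case meta-generalization gap in terms of the between-task and within-task variances. Even if all tasks have the same expected gradient, the data behave like $nm$ independent samples only for a limited time.
\item We apply the bounds to Reptile and MAML, and remove the logarithm from the description-length bound on the bias caused by reusing a test set.
\end{itemize}

\section{Related Work}

\subsection{Learning Theory for Meta-learning}
The task environment model is due to Baxter \cite{baxter}. Maurer et al.\ \cite{maurer} observe that an error term depending on $n$ alone is unavoidable in general. Information-theoretic bounds that treat the two levels separately appear in \cite{jose,reza}, and joint analyses in \cite{chen,hell,wen}. Fallah et al.\ \cite{fallah} study MAML through stability under strong convexity. The closest results to ours are the two algorithm-dependent theorems of \cite{wen}, which supply the setting but have no accompanying lower bounds.

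\subsection{Information-theoretic Bounds}
Pensia et al.\ \cite{pensia} bound the information in a noisy trajectory one step at a time. Refinements use gradient variances \cite{negrea,wang}, supersamples \cite{haghifam} and covariance determinants \cite{dong}. Leave-one-out comparisons of trajectories appear in \cite{mou}. In adaptive data analysis, the parallel results calibrate noise to variance \cite{fs,shenfeld} or count the bits in the answers \cite{dwork}.

Our upper bound borrows two ideas. Using half of the inputs to predict the other half comes from Thomas's bound for the Gaussian multiple-access channel with feedback \cite{thomas}. Writing the score of a sum as a conditional average of scores of its parts is familiar from entropic central limit theorems \cite{abbn,madiman}. We combine these over many scales, and for adaptively chosen summands. The lower bounds are relatives of the boosting attack \cite{blum} and of coin weighing \cite{erdos}.

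\section{Preliminaries}

\paragraph{Basic Notations.}
We write $Pf=\int f\,dP$ and $v^{\otimes2}=vv^\top$, and use $\preceq$ for the positive semidefinite order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Logarithms are natural unless a base is shown. All spaces are standard Borel and all functions are measurable. Throughout, $N,n\ge4$ and $m\ge1$.

\paragraph{Noisy Iterative Algorithms.}
Let $X_1,\dots,X_N$ be i.i.d.\ \emph{units} with law $P$. A unit may be one example or an entire task. From a fixed $U_0\in\mathbb R^d$, the algorithm runs
\begin{equation}\label{eq:alg}
U_t=U_{t-1}-\frac{\eta_t}{N}\sum_{i=1}^N G_t(U_{<t},X_i)+\sigma_t\xi_t,\qquad t=1,\dots,T,
\end{equation}
where $\eta_t,\sigma_t>0$ and the $\xi_t\sim\mathcal N(0,I_d)$ are independent. The direction $G_t$ is arbitrary; usually it is the gradient of a surrogate loss at $U_{t-1}$. The output $U$ is any function of the trajectory. For an evaluation loss $\ell(u,x)\in[0,1]$, the generalization gap is
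\[
\gen=\E\Big[P\ell(U,\cdot)-\frac1N\sum_{i=1}^N\ell(U,X_i)\Big].
\]
Mini-batches that include each unit independently are covered by appending the inclusion indicators to $X_i$. The normalized population and training covariances are
\[
C_t(u_{<t})=\frac{\eta_t^2}{N\sigma_t^2}\Cov_{X\sim P}\,G_t(u_{<t},X),\qquad
\widehat C_t=\frac{\eta_t^2}{N\sigma_t^2}\,\E\widehat\Sigma_t,
\]
where $\widehat\Sigma_t$ is the sample covariance, with divisor $N-1$, of the vectors $G_t(U_{<t},X_i)$.

\paragraph{Meta-learning.}
Here $N=n$ and $X_i=(\tau_i,Z^i_1,\dots,Z^i_m)$. The tasks $\tau_i$ are i.i.d., and the $Z^i_j$ are i.i.d.\ given $\tau_i$. We call the algorithm \emph{sample-additive} if
\[
G_t(u_{<t},x)=\frac1m\sum_{j=1}^mG_t(u_{<t},\tau,z_j),\qquad
\ell(u,x)=\frac1m\sum_{j=1}^m\ell(u,\tau,z_j),
\]
with $\ell(u,\tau,z)\in[0,1]$. At a fixed history, its between-task and within-task covariances are
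\[
\Sigma_t^{\rm b}=\Cov_\tau\,\E[G_t(u_{<t},\tau,Z)\mid\tau],\qquad
\Sigma_t^{\rm w}=\E_\tau\,\Cov[G_t(u_{<t},\tau,Z)\mid\tau].
\]

\section{Sharp Generalization Bounds for Noisy Iterative Algorithms}

We first determine the worst case allowed by the covariance of the update. We then separate its two sources in meta-learning. All proofs are in the appendices.

\subsection{Generalization Bounds with Gradient Covariance}

For positive semidefinite matrices $\Gamma=(\Gamma_1,\dots,\Gamma_T)$, put
\[
\sD=\sum_{t=1}^T\tr\big(\Gamma_t(I+\Gamma_t)^{-1}\big),\qquad
\sL=\sum_{t=1}^T\log\det(I+\Gamma_t),
\]
so that $\sD\le\sL$. Define
\begin{equation}\label{eq:psi}
\Psi_N(\Gamma)=\min\bigg\{1,\ \sqrt{\frac{\sD}{N}}+\sqrt{\frac{\sL}{N\log(e+N/\sL)}}\bigg\},
\end{equation}
with value zero when $\sL=0$.

\begin{theorem}[Upper Bound]\label{thm:up}
Suppose that $C_t(u_{<t})\preceq\Gamma_t$ for all $t$ and all histories, or that $\widehat C_t\preceq\Gamma_t$ for all $t$. Then
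\[
|\gen|\lesssim\Psi_N(\Gamma).
\]
\end{theorem}

Taking $\Gamma_t=\widehat C_t$ gives a bound in terms of the gradients seen during training. The next theorem shows that no better function of the covariances exists.

\begin{theorem}[Lower Bound]\label{thm:low}
For every $N$, every $(\eta_t,\sigma_t)_t$ and every $\Gamma$, there are a distribution, linear surrogate losses, an output rule and an evaluation loss such that $C_t=\widehat C_t\preceq\Gamma_t$ for all $t$ and
\[
\gen\gtrsim\Psi_N(\Gamma).
\]
\end{theorem}

The construction outputs the trajectory. For $T=1$ this is the last iterate, and every collection of eigenvalues already occurs with $T=1$.

To read the result, suppose that the $\Gamma_t$ together have $k\le N^{0.99}$ nonzero eigenvalues, all equal to $\lambda$. For $\lambda\le1$, the worst-case gap has order $\sqrt{k\lambda/N}$, as variance bounds predict. It then stays at order $\sqrt{k/N}$ throughout $1\le\lambda\le N^{10}$. It grows again only when the noise is superpolynomially small.

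The mutual information of the trajectory does not show this plateau. If the directions are Gaussian, independent over time, and have $C_t=\Gamma_t$, then this information is exactly $\sL/2$. The bound of \cite{xu} applied to the trajectory therefore cannot improve on $\sqrt{\sL/N}$ over the class.

The proof of Theorem~\ref{thm:up} explains the difference. Split the units into $M$ blocks, and let an observer see the noisy sum of each block. A gap of $\varepsilon$ forces the observer to learn about $N\varepsilon^2$ nats on the individual members of a block. This holds for about $\log(1/\varepsilon)$ dyadic values of $M$. The chain rule charges each value separately to the budget $\sL$, with an allowance of order $\sD$ per scale.

\subsection{Generalization Bounds with Between-task and Within-task Variance}

With tasks as units, Theorems~\ref{thm:up} and~\ref{thm:low} show that the worst-case meta-generalization gap for a given update covariance has order $\Psi_n(\Gamma)$, for every $m$. Indeed, when each task is a point mass, neither the algorithm nor its gap depends on $m$. The same example shows that the $1/\sqrt{nm}$ bounds of \cite{wen} need further assumptions.

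Any benefit from $m$ must therefore come from how the variance divides between the two levels. Say that a sample-additive algorithm has \emph{budgets} $(a,b)$ if, along every history,
\[
\sum_{t=1}^T\frac{\eta_t^2\tr\Sigma^{\rm b}_t}{n\sigma_t^2}\le a,\qquad
\sum_{t=1}^T\frac{\eta_t^2\tr\Sigma^{\rm w}_t}{nm\sigma_t^2}\le b.
\]
Let $k=Td$, and write $\psi(s)$ for $\Psi_n(\Gamma)$ when every $\Gamma_t=(s/k)I_d$. In this case $\sD=ks/(k+s)$ and $\sL=k\log(1+s/k)$.

\begin{theorem}[Two-level Bound]\label{thm:meta}
Fix $n,m,T,d$, the sequence $(\eta_t,\sigma_t)_t$, and $a,b\ge0$. Over all task environments, evaluation losses and sample-additive algorithms with budgets $(a,b)$,
\begin{equation}\label{eq:meta}
\sup|\gen|\ \asymp\ \psi(a)+\min\bigg\{\psi(b),\ \sqrt{\frac{\min\{b,k\}}{nm}}+\frac bn\bigg\}.
\end{equation}
\end{theorem}

The term $\psi(a)$ is ordinary overfitting to $n$ tasks. The square root is ordinary overfitting to $nm$ samples, and it is where the product rate is correct.

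The term $b/n$ couples the two levels. It is present even when $a=0$, so that all tasks have the same expected gradient at every parameter. Tasks can still differ in how their gradients fluctuate, and the trajectory records these differences. The effect is of second order, which is why it is linear in $b$. It saturates at $\psi(b)$, where within-task variance becomes as harmful as between-task variance.

\section{Applications}

\subsection{Meta-learning with Joint In-task Training and Test Sets}

In Reptile, the direction contributed by a task is the displacement produced by an inner loop on its data. The inner loop may be arbitrary, since its private randomness can be placed in $X_i$. Task-specific parameters that persist between iterations, as in \cite{wen}, are also functions of $X_i$ and $U_{<t}$.

Let $\ell(u,x)$ be the expected training loss after a base learner adapts $u$ to the data in $x$. Let $\mathcal R(u)$ be its expected test loss on a new task. The base learner's own gap is $\epsilon_{\rm base}=\sup_u|\mathcal R(u)-P\ell(u,\cdot)|$.

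\begin{corollary}\label{cor:reptile}
If the meta-update satisfies either hypothesis of Theorem~\ref{thm:up} with $N=n$, then
\[
\Big|\E\Big[\mathcal R(U)-\frac1n\sum_{i=1}^n\ell(U,X_i)\Big]\Big|\lesssim\Psi_n(\Gamma)+\epsilon_{\rm base}.
\]
\end{corollary}

\subsection{Meta-learning with Separate In-task Training and Test Sets}

For MAML, regard the in-task training set as part of $\tau_i$, and let $m$ be the number of in-task test samples. The meta-gradient is then sample-additive for any differentiable inner loop, with or without second-order terms. Put $\theta=\sum_t\eta_t^2/\sigma_t^2$.

\begin{corollary}\label{cor:maml}
If $\tr\Sigma^{\rm b}_t\le v_{\rm b}$ and $\tr\Sigma^{\rm w}_t\le v_{\rm w}$ at every parameter, then noisy MAML satisfies
\[
|\gen|\lesssim\min\Big\{1,\ \frac{\sqrt{\theta v_{\rm b}}}{n}+\frac{\sqrt{\theta v_{\rm w}}}{nm}+\frac{\theta v_{\rm w}}{n^2m}\Big\}.
\]
Among bounds depending only on $(n,m,\theta,v_{\rm b},v_{\rm w})$, this is optimal up to a constant.
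\end{corollary}

When $v_{\rm b}=0$, the worst case matches that of $nm$ independent samples until $\theta v_{\rm w}$ reaches $n^2$. Afterwards the gap grows linearly in $\theta$. It becomes constant at $\theta v_{\rm w}\asymp n^2m$, a factor $m$ earlier than for independent samples.

\subsection{Reuse of a Test Set}

An analyst who cannot see a sample $X_1,\dots,X_N$ asks $k$ adaptive queries $q_t:\mathcal X\to\{0,1\}$ and receives their exact empirical means. The analyst then selects a function $q:\mathcal X\to[0,1]$. Description length bounds its bias by $O(\sqrt{k\log N/N})$ \cite{dwork}, while the boosting attack achieves $\Omega(\sqrt{k/N})$ \cite{blum}.

\begin{corollary}\label{cor:count}
For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, whenever $k\le N^{1-\gamma}$,
\[
\Big|\E\Big[Pq-\frac1N\sum_{i=1}^Nq(X_i)\Big]\Big|\le C_\gamma\sqrt{k/N}.
\]
\end{corollary}

In this range the boosting attack therefore has the optimal order of expected bias.

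\section{Conclusion}

We have determined the worst-case expected generalization gap of noisy iterative algorithms for every covariance schedule. We have also determined it for meta-learning given the dimension and the two gradient variances. These are worst-case results, and the lower bounds use an evaluation loss different from the surrogate. Particular models may generalize better. Theorem~\ref{thm:meta} constrains only the traces of the two covariances; the sharp rate for two separately prescribed spectra remains open.

\appendix

\section{Preparatory Definitions and Lemmas}

We use the following standard facts about relative entropy \cite{gray}.

\begin{lemma}\label{lem:kl}
\begin{enumerate}
\item[(i)] For bounded $F$, $\E_\mu F\le\KL(\mu\|\nu)+\log\E_\nu e^F$.
\item[(ii)] If $\nu$ is a product measure, then $\KL(\mu\|\nu)\ge\sum_i\KL(\mu_i\|\nu_i)$.
\item[(iii)] If the probability measure $\nu$ is determined by $O$, then
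\[
\E\,\KL(P_{X|O,V}\|\nu)=\E\,\KL(P_{X|O}\|\nu)+I(X;V\mid O).
\]
In particular, each term on the right is at most the left side.
\end{enumerate}
\end{lemma}

Setting $Y_t=(U_t-U_{t-1})/\sigma_t$ and $g_t=-\eta_tG_t/(N\sigma_t)$ puts \eqref{eq:alg} in the form
\begin{equation}\label{eq:normal}
Y_t=\sum_{i=1}^Ng_t(X_i)+\xi_t,
\end{equation}
where the function $g_t$ depends on $Y_{<t}$. Then
\[
C_t=N\,\Cov_P(g_t),\qquad \widehat C_t=\tfrac N2\,\E\big(g_t(X_1)-g_t(X_2)\big)^{\otimes2}.
\]
Write $Y=Y_{1:T}$ and $f(Y,x)=P\ell(U,\cdot)-\ell(U,x)$. By symmetry, $\gen=\E f(Y,X_1)$. Subtracting a function of the past from $Y_t$ loses no information, so we may center $g_t$ whenever $Pg_t$ exists.

\section{Omitted Proofs [Upper Bound]}

\subsection{A Multiscale Inequality}

Put $R_t=(I+\Gamma_t)^{-1}$, and consider the conditions
\[
\text{(P)}\quad\sum_t\tr(R_tC_t)\le\sD\ \text{ along every history},\qquad
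\text{(E)}\quad\sum_t\tr(R_t\widehat C_t)\le\sD.
\]
The two hypotheses of Theorem~\ref{thm:up} imply (P) and (E), respectively.

\begin{proposition}\label{prop}
Assume (P) or (E). Suppose that $|f|\le1$, $Pf(y,\cdot)=0$ and $Pf(y,\cdot)^2\le v$ for all $y$. Let $J\ge1$ be an integer with $4^J\le N$, and put $K=\sD+\sL/J$. Then
\[
|\E f(Y,X_1)|\lesssim\sqrt{\frac{vK}{N}}+\frac{4^JK}{N}.
\]
\end{proposition}

\begin{proof}
We may assume that $4^J$ divides $N$. Otherwise keep the first $4^J\lfloor N/4^J\rfloor\ge N/2$ units, regard the others as an independent public seed, and subtract their contribution from $Y_t$. Conditions (P) and (E) persist. All conditional laws below are also conditioned on this seed, and expectations average over it.

\medskip\noindent\emph{Step 1: Exposed units and blocks.}
Under (P), the functions $g_t$ could be very large on a few training units. We reveal such units to the observer. Center $g_t$, and define
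\[
\kappa=\frac1{8J},\qquad h_t(x)=\sum_{s\le t}g_s(x)^\top R_sg_s(x),\qquad H_t=\{h_t\le\kappa\},\qquad\rho=\frac{\sD}{\kappa N}.
\]
The sets $H_t$ decrease and depend only on $Y_{<t}$. Along every history, $Ph_T\le\sD/N$, so $P(H_T)\ge1-\rho$. We may assume $\rho\le1/2$, since otherwise $4^JK/N\ge1/16$ and the claim is trivial. Under (E), let every $H_t$ be the whole space and set $\rho=0$.

Unit $i$ is \emph{exposed} at the first $t$ with $X_i\notin H_t$. It is \emph{hidden} if $X_i\in H_T$. Let $p_{\rm ex}$ be the probability that unit 1 is ever exposed. Put $\tilde g_t=g_t1_{H_t}$ and $P_H=P(\cdot\mid H_T)$.

Halve the set of units repeatedly, to depth $2J$. At depth $j$ there are $M=2^j$ blocks of equal size. Write $\xi_t$ as a sum of independent $\mathcal N(0,4^{-J}I)$ vectors, one for each block at depth $2J$. For a block $B$ at depth $j$, let $\xi^B_t\sim\mathcal N(0,I/M)$ be the sum of its shares, and put
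\[
S_t^B=\sum_{i\in B}\tilde g_t(X_i),\qquad Y_t^B=S_t^B+\xi_t^B.
\]
Summing over the blocks at any one depth gives
\begin{equation}\label{eq:rec}
Y_t=\sum_BY_t^B+\sum_{i:\,X_i\notin H_t}g_t(X_i).
\end{equation}
Let $O_j$ consist of the indices and values of the exposed units, together with all $Y^B_t$ at depth $j$.

Given a value $o$ of $O_j$, recursion \eqref{eq:rec} over the listed units determines $Y$, $g_t$ and $H_t$. By induction on $t$, data and block outputs that agree with $o$ produce $o$ exactly when the listed units lie outside $H_T$ and all others lie inside it. On the set of $o$ whose listed units lie outside $H_T$, the density of $O_j$ is therefore $\prod_Bp_B(o)$, where
\begin{equation}\label{eq:dens}
p_B(o)=\int\prod_t\varphi_M\Big(y_t^B-\sum_{i\in B}\tilde g_t(x_i)\Big)\prod_{i\in B\text{ hidden}}1_{H_T}(x_i)\,P(dx_i).
\end{equation}
Here $\varphi_M$ is the $\mathcal N(0,I/M)$ density. The base measure is counting measure on the exposed index set, $P$ on each exposed value, and Lebesgue measure on the block outputs.

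Thus the blocks are independent given $O_j$. The law $\pi_B$ of the hidden units of $B$ is the normalized integrand in \eqref{eq:dens}. The same factorization holds for a partition into blocks of unequal depths. Define
\[
\mathcal D_j=\E\,\KL(\pi_B\|P_H^{\otimes}),\qquad
\iota_j=\E\big[1_{\{1\text{ hidden}\}}\KL(P_{X_1|O_j}\|P_H)\big],
\]
where $B$ is any block at depth $j$ and $P_H^\otimes$ is the product over the hidden units concerned.

Finally, put
\[
\widetilde C_t=\tfrac N2\,\E\big(\tilde g_t(X_1)-\tilde g_t(X_2)\big)^{\otimes2},\qquad
\widetilde{\sD}=\sum_t\tr(R_t\widetilde C_t)<\infty.
\]
Let $A,A'$ be the halves of a block at depth $j$, and pair their units. Swapping the members of one pair preserves the law of the data and leaves $Y$ unchanged. Cross terms between different pairs therefore vanish, giving
\begin{equation}\label{eq:pair}
\E\big(S_t^A-S_t^{A'}\big)^{\otimes2}=\widetilde C_t/M.
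\end{equation}

\medskip\noindent\emph{Step 2: The coarsest scale.}
We show that
\begin{equation}\label{eq:top}
\widetilde{\sD}\le16K,\qquad p_{\rm ex}\le64JK/N,\qquad\mathcal D_0\le17JK.
\end{equation}
Let $A,A'$ be the halves of the full block $[N]$. Define a comparison law $\mathbb Q$ as follows. The data are unchanged, $Y^{[N]}_t$ is drawn from $\mathcal N(2S_t^{A'},I+\Gamma_t)$, and $Y_t$ is formed by \eqref{eq:rec}. Let $\Delta$ be the divergence of the true law of the data and $Y^{[N]}$ from $\mathbb Q$. The chain rule, the Gaussian divergence formula and \eqref{eq:pair} give
\[
\Delta=\frac12\sum_t\Big(\log\det(I+\Gamma_t)+\tr R_t-d+\tr(R_t\widetilde C_t)\Big)\le\frac{\sL+\widetilde{\sD}}2.
\]
Under $\mathbb Q$ the outputs do not use the unexposed units of $A$. Its hidden units are thus i.i.d.\ with law $P_H$ given $(O_0,X_{A'})$. By the chain rule, their true law given $(O_0,X_{A'})$ has expected divergence at most $\Delta$ from $P_H^\otimes$. By symmetry and Lemma~\ref{lem:kl}(iii), so does the law of the hidden units of $A'$ given $O_0$. Adding the two,
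\[
\mathcal D_0\le2\Delta\le\sL+\widetilde{\sD}.
\]
Under (E), $\widetilde{\sD}\le\sD$ and $p_{\rm ex}=0$, which proves \eqref{eq:top}.

Under (P), put $w=\min\{1,h_T/\kappa\}$ and $\bar w=N\,\E w(X_1)$. We have $Pw\le\rho$, and $w=1$ outside $H_T$. Also $\sum_t\tilde g_t^\top R_t\tilde g_t\le\kappa w$. Hence
\[
p_{\rm ex}\le\bar w/N,\qquad\widetilde{\sD}\le2\kappa\bar w=\bar w/(4J).
\]
Under $\mathbb Q$, condition on $X_{A'}$ and on past outputs and exposures. Each remaining unit of $A$ is then exposed at time $t$ independently with probability $1-P(H_t)/P(H_{t-1})$, where $P(H_0)=1$. We can realize this by giving each unit an independent uniform variable and exposing it once that variable exceeds $P(H_t)$. Its value is then drawn from $P(\cdot\mid H_{t-1}\setminus H_t)$. So the number of exposed units of $A$ is stochastically dominated by $\mathrm{Bin}(N/2,\rho)$.

The hidden units are conditionally i.i.d.\ with $P_Hw\le2\rho$. Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain
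\[
\log\E_{\mathbb Q}\exp\Big(\sum_{i\in A}w(X_i)\Big)\le(e-1)\frac N2(\rho+2\rho)\le24J\sD.
\]
Lemma~\ref{lem:kl}(i) gives $\bar w/2\le\Delta+24J\sD$, and so $\bar w\le\sL+\bar w/4+48J\sD$. Therefore $\bar w\le64JK$, and \eqref{eq:top} follows.

\medskip\noindent\emph{Step 3: A scale with little information on single units.}
Let $B$ be a block at depth $j<2J$, with halves $A,A'$. Apply the chain rule to $\mathcal D_j$, taking $A$ first. By Lemma~\ref{lem:kl}(ii), the term for $A$ is at least $N\iota_j/(2M)$. The term for $A'$ is conditioned on $(O_j,X_A)$. Conditioning also on $\xi^A$ reveals $Y^{A'}$ and turns the conditional law into $\pi_{A'}$. Lemma~\ref{lem:kl}(iii) yields
\begin{equation}\label{eq:tele}
\frac{N\iota_j}{2M}+\mathcal D_{j+1}\le\mathcal D_j+I(X_{A'};\xi^A\mid O_j,X_A).
\end{equation}

The differences $\xi^A_t-\xi^{A'}_t$ are independent of the data and of $O_j$. Hence, given $(O_j,X_B)$, the $\xi^A_t$ are independent with laws $\mathcal N(\xi_t^B/2,I/(4M))$. We bound the last term of \eqref{eq:tele} by Lemma~\ref{lem:kl}(iii), using a product reference law for $\xi^A$ that is determined by $(O_j,X_A)$.

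Along eigenvectors of $\Gamma_t$ with eigenvalue above 1, use $\mathcal N(0,1/(2M))$. Each costs $\frac12\log2$ in expectation, and there are at most $2\sD$ of them in total.

Let $\Pi_t\preceq2R_t$ be the projection onto the other eigenvectors. On its range, use the Gaussian with mean $\Pi_t(Y_t^B-2S_t^A)/2$ and variance $1/(4M)$ per coordinate. By \eqref{eq:pair}, this costs
\[
\frac M2\,\E\big\|\Pi_t(S^A_t-S_t^{A'})\big\|^2=\frac12\tr(\Pi_t\widetilde C_t)\le\tr(R_t\widetilde C_t).
\]
The last term of \eqref{eq:tele} is thus at most $\sD+\widetilde{\sD}\le17K$. In particular every $\mathcal D_j$ is finite. Summing over $j$ and using \eqref{eq:top},
\[
\sum_{j=0}^{2J-1}\frac{N\iota_j}{2^{j+1}}\le51JK.
\]
Some $j\in\{J,\dots,2J-1\}$ therefore has $\iota_j\le102MK/N$, where $M=2^j$. Fix this $j$. Since $J\le M$,
\begin{equation}\label{eq:good}
\iota_j+p_{\rm ex}+\rho\lesssim MK/N.
\end{equation}

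\medskip\noindent\emph{Step 4: Averaging over blocks.}
Choose a fixed unit $i_B$ in each block at depth $j$. Let $p_B(o\mid z)$ be \eqref{eq:dens} with $x_{i_B}$ set to $z$ instead of integrated out, and let it be zero if $i_B$ is exposed. Put
\[
\Lambda_B(z)=p_B(O_j\mid z)/p_B(O_j).
\]
When $i_B$ is hidden, this is the density of its conditional law with respect to $P$. Take $Z\sim P$ independent of everything else, and abbreviate $\Lambda_B=\Lambda_B(Z)$. By symmetry and $\E f(Y,Z)=0$,
\begin{equation}\label{eq:avg}
|\E f(Y,X_1)|\le p_{\rm ex}+\Big|\E\Big[f(Y,Z)\,\frac1M\sum_B(\Lambda_B-1)\Big]\Big|.
\end{equation}

Fix $z$ and a set $\mathcal B$ of blocks, and consider the run in which $X_{i_B}=z$ for all $B\in\mathcal B$. By the factorization \eqref{eq:dens}, $\E\prod_{B\in\mathcal B}\Lambda_B(z)$ is the probability that these units stay hidden in that run. It is at most 1. Expanding the product shows that
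\[
F=\prod_B\frac{1+\Lambda_B}{2}\qquad\text{satisfies}\qquad\E F\le1.
\]
Put $\chi(x)=\frac{x-1}2-\log\frac{1+x}2$. Comparing second derivatives gives $0\le\chi(x)\le\frac14(x\log x-x+1)$ for $x\ge0$. Moreover,
\[
\E\Lambda_B=1-p_{\rm ex},\qquad \E[\Lambda_B\log\Lambda_B]\le\iota_j+\log\frac1{1-\rho}\le\iota_j+2\rho.
\]
By \eqref{eq:good}, the quantity $\delta=\E\chi(\Lambda_B)+p_{\rm ex}/2$ satisfies $\delta\lesssim MK/N$. Also $\E[-\log F]=M\delta$. Now write
\[
\frac12\sum_B(\Lambda_B-1)=2(\sqrt F-1)-\big(2(\sqrt F-1)-\log F\big)+\sum_B\chi(\Lambda_B).
\]
The subtracted term and the last sum are nonnegative, and each has mean at most $M\delta$. For the first term,
\[
\E(\sqrt F-1)^2\le2-2\E\sqrt F\le\E[-\log F]=M\delta.
\]
Apply Cauchy--Schwarz to the first term and $|f|\le1$ to the other two. Then \eqref{eq:avg} gives
\[
|\E f(Y,X_1)|\le p_{\rm ex}+4\sqrt{v\delta/M}+4\delta\lesssim\sqrt{vK/N}+MK/N.
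\]
Since $M\le4^J$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

If $\sL\ge N/256$, then $\Psi_N(\Gamma)\gtrsim1$ and there is nothing to prove.

If $\sL\le1$, every eigenvalue is at most $e-1$, so $\sL\le e\sD\le e$. Proposition~\ref{prop} with $J=v=1$ gives $|\gen|\lesssim\sqrt{\sD/N}$.

In the remaining case take $v=1$ and $J=\lfloor\frac14\log_4(N/\sL)\rfloor\ge1$. Then $4^J\le(N/\sL)^{1/4}\le N$ and $J\gtrsim\log(e+N/\sL)$. As $K\le2\sL$, we have $4^J\sqrt{K/N}\lesssim1$. The proposition gives $|\gen|\lesssim\sqrt{K/N}\lesssim\Psi_N(\Gamma)$. \qed

\section{Omitted Proofs [Lower Bound]}\label{app:low}

\subsection{Proof of Theorem \ref{thm:low}}

Assume $\sL>0$. Write each $Y_t$ in an eigenbasis of $\Gamma_t$. Index all $Td$ coordinates by $c$, with outputs $Y_{(c)}$ and eigenvalues $\lambda_c$. In both constructions below, each unit carries a uniform sign $s$ and contributes a multiple of $s$ to a single coordinate of \eqref{eq:normal}.

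The directions do not depend on the history, so they are gradients of linear losses and $C_t=\widehat C_t$. These matrices are diagonal. It suffices to keep the variance of the total contribution to coordinate $c$ at most $\lambda_c$. We use the loss $(1-\phi(Y,x))/2$, where $|\phi|\le1$ and $\phi$ is odd in $s$. Then $\gen=\frac12\E\phi(Y,X_1)$.

If $\zeta$ is independent of $s$, then
\begin{equation}\label{eq:sin}
\E[s\sin(\alpha s+\zeta)]=\sin\alpha\;\E\cos\zeta,\qquad\E\cos\zeta\ge1-\tfrac12\E\zeta^2.
\end{equation}
Put
\[
D'=\sum_c\min\{1,\lambda_c\}\in[\sD,2\sD],\qquad K_*=\min\Big\{N,\frac{\sL}{\log(e+N/\sL)}\Big\}.
\]
Then $\Psi_N(\Gamma)\le\min\{1,\sqrt{D'/N}\}+\sqrt{K_*/N}$.

\medskip\noindent\emph{Construction 1.}
A unit picks coordinate $c$ with probability $\min\{1,\lambda_c\}/D'$ and contributes $\alpha s$, where $\alpha=\min\{1,\sqrt{D'/N}\}$. The total variance in coordinate $c$ is at most $\min\{1,\lambda_c\}$. Take $\phi=s\sin Y_{(c)}$. By \eqref{eq:sin} and the independence of the Gaussian noise,
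\[
\E\phi(Y,X_1)\ge\tfrac12e^{-1/2}\sin\alpha\gtrsim\alpha.
\]
This proves the theorem when $D'\ge K_*/100$.

\medskip\noindent\emph{Construction 2.}
Suppose $D'<K_*/100$. Some eigenvalue exceeds 1, since otherwise $D'\ge\sL\ge K_*$. Hence $D'\ge1$. Put
\[
r=\lfloor K_*/100\rfloor\ge K_*/200,\qquad\nu=N/r\ge1,\qquad Q=\lceil20\sqrt\nu\rceil,\qquad
r_c=\Big\lfloor\frac{\log_+\lambda_c}{3\log Q}\Big\rfloor.
\]
As $N/K_*\le(e+N/\sL)^2$, we have $Q\le300(e+N/\sL)$ and $\log Q\le7\log(e+N/\sL)$. Also $\sL\le D'+\sum_c\log_+\lambda_c$, and at most $D'$ eigenvalues exceed 1. Therefore
\[
\sum_cr_c\ge\frac{\sL}{3\log Q}-2D'\ge\frac{K_*}{21}-\frac{K_*}{50}\ge r.
\]
Select $r$ distinct cells $(c,l)$ with $0\le l<r_c$. A unit picks one of them uniformly and contributes $sQ^l$ to coordinate $c$. A coordinate that is used has total variance at most
\[
\nu\sum_{l<r_c}Q^{2l}\le Q^{2r_c}\le\lambda_c.
\]
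For a unit in cell $(c,l)$, take
\[
\phi=s\sin\big(2\pi Y_{(c)}/Q^{l+1}\big).
\]
Units in cells $(c,l')$ with $l'>l$ change the argument by multiples of $2\pi$. The other units in coordinate $c$ and the noise together contribute a centered variable of variance at most $\nu\sum_{l'\le l}Q^{2l'}+1\le3\nu Q^{2l}$. So \eqref{eq:sin} applies with $\alpha=2\pi/Q$ and $\E\zeta^2\le12\pi^2\nu/Q^2<1$. It gives
\[
\E\phi(Y,X_1)\ge\tfrac12\sin(2\pi/Q)\gtrsim\sqrt{K_*/N}\gtrsim\Psi_N(\Gamma).
\]
This proves the theorem. \qed

\section{Omitted Proofs [Two-level Bound]}

We first record the properties of $\psi$ that we need. It is nondecreasing and satisfies $\psi(2s)\lesssim\psi(s)$, so $\psi(a+b)\lesssim\psi(a)+\psi(b)$. Moreover,
\begin{equation}\label{eq:flat}
\psi(s)\gtrsim\min\big\{1,\sqrt{\min\{s,k\}/n}\big\},\quad\text{with }\asymp\text{ when }s\le\max\{k,n\}.
\end{equation}
The lower bound holds because $\sD\asymp\min\{s,k\}$. For $s\le k$, the upper bound follows from $\sL\le s$. For $k<s\le n$, we have $\sL\le k\log(1+n/k)\le\sqrt{nk}$. Hence $\log(e+n/\sL)\ge\frac12\log(1+n/k)$ and $\sL/\log(e+n/\sL)\le2k$.

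\subsection{Proof of the Upper Bound in Theorem \ref{thm:meta}}

The budgets give $\sum_t\tr C_t\le a+b$ along every history. Thus (P) holds for $\Gamma_t=((a+b)/k)I$. The proof of Theorem~\ref{thm:up} needs only (P), so
\begin{equation}\label{eq:one}
|\gen|\lesssim\psi(a)+\psi(b).
\end{equation}
It remains to prove
\begin{equation}\label{eq:two}
|\gen|\lesssim\psi(a)+\sqrt{\min\{b,k\}/(nm)}+b/n.
\end{equation}
This is trivial if $b\ge n$. If $b<n$ and $a\ge\min\{k,n\}$, then \eqref{eq:flat} gives $\psi(b)\lesssim\psi(a)$, and \eqref{eq:one} suffices. We may therefore assume $b<n$ and $a<\min\{k,n\}$, in which case $\psi(a)\asymp\sqrt{a/n}$.

Split $f=f_1+f_2$, where $f_1(y,\tau)=\E[f(y,X)\mid\tau]$. Both parts are centered under $P$ and bounded by 1 in absolute value. Sample-additivity gives $Pf_2(y,\cdot)^2\le1/m$.

Center $g_t$ and split it in the same way, as $g_t=g_t^{\rm b}(\tau)+g_t^{\rm w}(x)$. Along every history,
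\[
\sum_tP\|g_t^{\rm b}\|^2\le a/n,\qquad\sum_tP\|g_t^{\rm w}\|^2\le b/n.
\]
Let $\E_0$ refer to the run of \eqref{eq:normal} with unit 1 omitted, together with an independent $X\sim P$. Put
\[
\mathcal M=\sum_t\langle g_t(X),\xi_t\rangle,\qquad V=\sum_t\|g_t(X)\|^2,\qquad\mathcal E=e^{\mathcal M-V/2}.
\]
Then $\mathcal E$ is the likelihood ratio of the true run, with $X_1=X$, to this one. Hence $\E f_r(Y,X_1)=\E_0[f_r(\mathcal E-1)]$ for $r=1,2$.

The sum $\mathcal M$ is the final value of a square-integrable martingale started at zero. So the nonnegative variable $\mathcal E-1-\log\mathcal E$ has mean $\E_0V/2$. It follows that
\[
\E_0|\mathcal E-1-\mathcal M|\le\E_0V\le(a+b)/n.
\]
Integrate over the samples of $X$ given its task. This removes $g^{\rm w}$ from $\E_0[f_1\mathcal M]$, and removes $g^{\rm b}$ from $\E_0[f_2\mathcal M]$. Cauchy--Schwarz and the orthogonality of martingale increments now give
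\begin{equation}\label{eq:trace}
|\E f_1(Y,X_1)|\le\sqrt{\frac an}+\frac{a+b}n,\qquad
|\E f_2(Y,X_1)|\le\sqrt{\frac b{nm}}+\frac{a+b}n.
\end{equation}
This proves \eqref{eq:two} when $b\le4k$.

If $b>4k$, keep the first bound in \eqref{eq:trace}. Apply Proposition~\ref{prop} to $f_2$ with $v=1/m$ and $J=\lfloor\log_4(b/k)\rfloor\ge1$. Here $4^J\le b/k<n$, $\sD\le k$ and $\sL\le k\log(1+2b/k)\lesssim kJ$. Thus $K\lesssim k$, and
\[
|\E f_2(Y,X_1)|\lesssim\sqrt{k/(nm)}+b/n.
\]
This proves \eqref{eq:two} in the last case. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:meta}}

It suffices to attain, up to constants, each of
\[
\psi(a),\qquad\min\big\{1,\sqrt{\min\{b,k\}/(nm)}\big\},\qquad\min\{\psi(b),b/n\}.
\]
For the first, use point-mass tasks and Theorem~\ref{thm:low} with $N=n$ and $\Gamma_t=(a/k)I$. For the second, use a single deterministic task and Theorem~\ref{thm:low} with $N=nm$ and $\Gamma_t=(b/k)I$.

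For the third, we use the periodicity of the tests in Appendix~\ref{app:low}. Rare jumps by a full period cancel the mean gradient of every task without changing any test. Take $N=n$ and $\lambda_c=b/k$, and define $D'$ and $K_*$ as there.

Suppose first that $D'\ge K_*/100$. Then $\psi(b)\lesssim\min\{1,\sqrt{k/n}\}$. Put
\[
\alpha=\min\big\{1,\sqrt{k/n},\,b/(2\pi n)\big\}.
\]
A task is a uniform pair $(c,s)$. Each of its samples is a Bernoulli variable $Z$ with mean $\alpha/(2\pi m)$, and contributes $s(\alpha/m-2\pi Z)$ to coordinate $c$. This has mean zero given the task, so the between-task variance vanishes. The within-task budget used is at most
\[
nm\cdot4\pi^2\cdot\frac{\alpha}{2\pi m}=2\pi n\alpha\le b.
\]
Modulo $2\pi$, each task contributes exactly $\alpha s$. These reduced contributions have total variance $n\alpha^2/k\le1$ in each coordinate. The calculation in Construction 1 gives $\gen\gtrsim\alpha\gtrsim\min\{\psi(b),b/n\}$.

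Suppose next that $D'<K_*/100$. Let a task be a unit $(c,l,s)$ of Construction 2. Each of its samples is a Bernoulli variable $Z$ with mean $Q^{l-r_c}/m$, and contributes $s(Q^l/m-Q^{r_c}Z)$ to coordinate $c$. Again the mean given the task is zero. A coordinate that is used has total variance at most
\[
\nu\sum_{l<r_c}Q^{r_c+l}\le Q^{2r_c+1}\le Q^{3r_c}\le b/k.
\]
Modulo $Q^{r_c}$, each task contributes $sQ^l$. Every test on coordinate $c$ has a period dividing $Q^{r_c}$. The gap is thus the same as in Construction 2, namely $\gen\gtrsim\psi(b)$. \qed

\section{Omitted Proofs [Applications]}

\begin{proof}[Proof of Corollary \ref{cor:reptile}]
Add and subtract $P\ell(U,\cdot)$, and apply Theorem~\ref{thm:up}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:maml}]
Apply Theorem~\ref{thm:meta} with $a=\theta v_{\rm b}/n$ and $b=\theta v_{\rm w}/(nm)$, using $\psi(a)\lesssim\sqrt{a/n}$. For optimality, take $T=1$, $d\ge\max\{a,b\}$ and a trivial inner loop. The budgets are then equivalent to the variance assumptions. By \eqref{eq:flat}, the right side of \eqref{eq:meta} has order $\min\{1,\sqrt{a/n}+\sqrt{b/(nm)}+b/n\}$.
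\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
Condition on the analyst's randomness. Run \eqref{eq:normal} with $g_t=Nq_t$, and report as the count the element of $\{0,\dots,N\}$ nearest to $Y_t/N$. All answers are exact unless some $|\xi_t|\ge N/2$. This has probability at most $2ke^{-N^2/8}\lesssim N^{-1/2}$.

Apply Theorem~\ref{thm:up} with $d=1$, $T=k$ and $\Gamma_t=N^3$. Then $\sD\le k$ and $\sL\le4k\log N$. Since $N/\sL\ge N^\gamma/(4\log N)$, we have $\log(e+N/\sL)\ge c_\gamma\log N$ for some $c_\gamma>0$. Hence $\Psi_N(\Gamma)\le C_\gamma\sqrt{k/N}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abbn} S. Artstein, K. Ball, F. Barthe and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.}, 2004.
\bibitem{baxter} J. Baxter. A model of inductive bias learning. \emph{JAIR}, 2000.
\bibitem{blum} A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
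\bibitem{chen} Q. Chen, C. Shui and M. Marchand. Generalization bounds for meta-learning: An information-theoretic analysis. \emph{NeurIPS}, 2021.
\bibitem{dong} Y. Dong, T. Gong, H. Chen and C. Li. Understanding the generalization ability of deep learning algorithms: A kernelized R\'enyi's entropy perspective. \emph{IJCAI}, 2023.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{erdos} P. Erd\H{o}s and A. R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 1963.
\bibitem{fallah} A. Fallah, A. Mokhtari and A. Ozdaglar. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. \emph{NeurIPS}, 2021.
\bibitem{fs} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
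\bibitem{finn} C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. \emph{ICML}, 2017.
\bibitem{gray} R. M. Gray. \emph{Entropy and Information Theory}. Springer, second edition, 2011.
\bibitem{haghifam} M. Haghifam, J. Negrea, A. Khisti, D. M. Roy and G. K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. \emph{NeurIPS}, 2020.
\bibitem{hell} F. Hellstr\"om and G. Durisi. Evaluated CMI bounds for meta learning: Tightness and expressiveness. \emph{NeurIPS}, 2022.
\bibitem{jose} S. T. Jose and O. Simeone. Information-theoretic generalization bounds for meta-learning and applications. \emph{Entropy}, 2021.
\bibitem{madiman} M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inf. Theory}, 2007.
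\bibitem{maurer} A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 2016.
\bibitem{mou} W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. \emph{COLT}, 2018.
\bibitem{negrea} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.
\bibitem{nichol} A. Nichol, J. Achiam and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
\bibitem{pensia} A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. \emph{ISIT}, 2018.
\bibitem{reza} A. Rezazadeh, S. T. Jose, G. Durisi and O. Simeone. Conditional mutual information-based generalization bound for meta learning. \emph{ISIT}, 2021.
\bibitem{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
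\bibitem{shenfeld} M. Shenfeld and K. Ligett. Generalization in the face of adaptivity: A Bayesian perspective. arXiv:2106.10761, 2021.
\bibitem{thomas} J. A. Thomas. Feedback can at most double Gaussian multiple access channel capacity. \emph{IEEE Trans. Inf. Theory}, 1987.
\bibitem{wang} H. Wang, Y. Huang, R. Gao and F. Calmon. Analyzing the generalization capability of SGLD using properties of Gaussian channels. \emph{NeurIPS}, 2021.
\bibitem{wen} W. Wen, T. Gong, Y. Dong, Z. Gao and Y.-J. Liu. A unified information-theoretic framework for meta-learning generalization. arXiv:2501.15559, 2025.
\bibitem{xu} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\end{thebibliography}

\end{document}
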